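# Concavity or Potential: Characterizing the Stable Distance-Based Ranking Functions in Information Retrieval Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that strategic publishers have a pure Nash equilibrium usually rest on concavity or on a potential function. We prove a converse. Consider any continuous ranking function that depends only on the documents' distances from the query, treats publishers symmetrically, and never rewards a publisher for moving away. It guarantees an equilibrium in all publishers' games, over all bi-convex semi-metrics, if and only if it is concave in each publisher's own distance or has an exact potential. For real-analytic ranking functions, the same dichotomy holds under the Euclidean distance in every fixed dimension $k\ge2$, when publishers may have arbitrary convex costs. This yields the exact temperature threshold for softmax ranking.

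In the semi-metric setting, we also show that convergence of all no-regret dynamics is equivalent to a single inequality, strictly weaker than social concavity. For smooth, efficiently computable ranking functions, we classify the complexity of finding approximate equilibria. Finally, guaranteed convergence with $n$ publishers limits users to a $2/\sqrt n$ fraction of the best available relevance in the worst case, and this bound is asymptotically tight.

## 1 Introduction

A search engine that chooses a ranking function also chooses a game for its publishers. Each publisher edits her document to gain exposure, and pays for departing from the content she would like to offer. If this game has no pure Nash equilibrium, every corpus leaves some publisher with a profitable edit. The designer therefore needs a ranking function that is stable whatever the demand and the publishers turn out to be.

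Two methods supply such guarantees. The first constructs an *exact potential*, as for the Shapley mediator (Ben-Porat and Tennenholtz, 2018) and linear ranking (Madmon et al., 2023). The second establishes *concavity*. Madmon et al. (2025) proved that a proportional ranking function induces concave games exactly when its activation function is concave, and that no-regret dynamics then converge.

These results tell us when a particular proof method applies. They do not say whether stability fails otherwise, and Madmon et al. (2025) leave the non-concave case open. They also leave room for better stable ranking functions outside the families studied so far.

**Our contribution** We study continuous, symmetric, distance-based ranking functions under which a publisher's exposure is nonincreasing in her own distance. We call them *rules*. In the model of Madmon et al. (2025), where the semi-metric is part of the game, we obtain the following characterizations for every number of publishers $n\ge2$. The terms are defined in §3.

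| Guarantee over all induced games | Holds exactly when the rule is |
|---|---|
| A pure equilibrium exists (Theorem 1) | concave or potential |
| Every no-regret dynamics converges (Theorem 2) | collectively concave |
| Approximate equilibria can be found efficiently (Theorem 3) | diagonally concave, or both concave and potential |

The last row concerns smooth, efficiently computable rules, and assumes that PPAD-hard problems are intractable.

For real-analytic rules, the first row does not depend on the freedom to vary the semi-metric. It also holds with the Euclidean distance, already in the plane, if the publishers' costs are arbitrary convex functions. We show that analyticity cannot be replaced by smoothness there.

The characterizations have a consequence for users. Among all rules that guarantee no-regret convergence, the linear proportional ranking of Madmon et al. (2025) has asymptotically optimal worst-case welfare as its intercept tends to one. That optimum is a fraction $(2+o(1))/\sqrt n$ of the best available relevance.

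### 1.1 Related work

Our starting point is Madmon et al. (2025), whose model we use. Madmon et al. (2023) showed that no non-uniform proportional ranking function induces potential games. In finite models, Ben-Porat and Tennenholtz (2018) singled out the Shapley mediator by stability, fairness and efficiency axioms, and Ben-Porat et al. (2019) proved that better responses can cycle for families of scoring mediators. Hron et al. (2023) studied equilibrium existence under softmax exposure. Recent work gives stable mechanisms for diversified and generative search (Reinman et al., 2026; Dekel et al., 2026), and a curvature condition for existence in leaderboards (Raman et al., 2026).

The closest converse theorems concern cost sharing and congestion games, where guaranteed existence forces a potential structure (Chen et al., 2010; Harks and Klimm, 2012; Gopalakrishnan et al., 2014; Harks et al., 2020). We borrow their device of adding relabeled copies of a game to isolate matching pennies. Strategy sets in those theorems are discrete. Here strategy sets and costs are convex, so any discrete choice must be created by the ranking function itself.

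Even-Dar et al. (2009) introduced socially concave games and proved that no-regret dynamics converge in them; see also Hart and Mas-Colell (2015). Our sufficiency argument for Theorem 2 combines their use of average strategies with an idea of Minty (1962). Sandomirskiy and Wincelberg (2026) study when a given game has a unique coarse correlated equilibrium. Theorem 3 is similar in spirit to the hardness theorem for non-monotone markets of Chen et al. (2013). It reduces from Rubinstein (2015), and makes players imitate one another as in Babichenko and Rubinstein (2021).

## 2 Preliminaries

**Game theory** A game has players $N=\{1,\dots,n\}$, compact convex action sets $X_i$, and continuous utilities $u_i$ on $X=\prod_iX_i$. A profile is an *$\varepsilon$-NE* if no player gains more than $\varepsilon$ by deviating. An *NE* is a $0$-NE, so equilibria are pure unless stated otherwise. By compactness, a game with no NE has no $\varepsilon$-NE for some $\varepsilon>0$. Two games are *equivalent* if each player's utilities differ by a continuous function of the other players' actions.

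**No-regret dynamics** The regret of player $i$ under a distribution $\mu$ on $X$ is
$$\mathrm{Reg}_i(\mu)=\max_{x_i'\in X_i}\mathbb E_{x\sim\mu}\big[u_i(x_i',x_{-i})-u_i(x)\big].$$
If all regrets are nonpositive, $\mu$ is a *coarse correlated equilibrium* (CCE). The CCEs form a convex set, which is nonempty because a mixed equilibrium exists (Glicksberg, 1952).

Let $\mu_T$ be the empirical distribution of $x^{(1)},\dots,x^{(T)}$. The sequence is a *no-regret dynamics* if $\limsup_T\mathrm{Reg}_i(\mu_T)\le0$ for all $i$. It *converges* if the mean of $\mu_T$ is an $\varepsilon_T$-NE with $\varepsilon_T\to0$.

Regret is weakly continuous in $\mu$. Hence every limit point of $\mu_T$ along a no-regret dynamics is a CCE. Conversely, an independent sample from a CCE is almost surely a no-regret dynamics with that limit. Thus *all no-regret dynamics converge if and only if the mean of every CCE is an NE*.

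**Concave games and potential games** A game is *concave* if each $u_i$ is concave in $x_i$. Every concave game has an NE (Rosen, 1965).

A game is a *potential game* if there is a function $\Phi$ such that $u_i-\Phi$ is independent of $x_i$ for all $i$. Such a $\Phi$ is continuous, and its maximizers are NEs. A potential exists if and only if the deviators' gains sum to zero around every four-cycle of unilateral deviations by two players. For $C^2$ games on intervals, this is equivalent to $\partial_i\partial_ju_i=\partial_i\partial_ju_j$ for all $i\ne j$ (Monderer and Shapley, 1996).

## 3 The model

Fix $n\ge2$ publishers. Documents and information needs are points of $[0,1]^k$.

**Definition 1.** A *rule* is a continuous map $R$ from distance vectors $s\in[0,1]^n$ to probability vectors on $N$, such that permuting the distances permutes the probabilities, and $R_i$ is nonincreasing in $s_i$.

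Given a distance function $d$, a demand distribution $P^*$ and costs $c_i$, publisher $i$ chooses $x_i\in[0,1]^k$ and receives
$$u_i(x)=\mathbb E_{x^*\sim P^*}\,R_i\big(d(x_1,x^*),\dots,d(x_n,x^*)\big)-c_i(x_i).$$
We consider two families of games induced by $R$.

- In a **publishers' game** (Madmon et al., 2025), $d$ is any continuous bi-convex semi-metric with values in $[0,1]$. That is, $d$ is symmetric, vanishes exactly on the diagonal, and is convex in each argument. Costs are $c_i(x_i)=\lambda_i d(x_i,x_0^i)$, where $\lambda_i>0$ and $x_0^i$ is an initial document. The dimension is arbitrary.
- In a **Euclidean game** of dimension $k$, the distance is fixed to be $d(a,b)=\|a-b\|/\sqrt k$. The costs are arbitrary continuous convex functions. Ranking by squared distances is included, since the square can be absorbed into $R$.

All publishers' games used as counterexamples below have $C^2$, strictly bi-convex semi-metrics and finitely many information needs.

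**Definition 2.** A rule $R$ is

- *concave* if each $R_i$ is concave in $s_i$;
- *potential* if the game on $[0,1]^n$ with utilities $R_i$ is a potential game;
- *diagonally concave* if it is $C^1$ and $\sum_i(\partial_iR_i(s)-\partial_iR_i(s'))(s_i-s_i')\le0$ for all $s,s'$;
- *collectively concave* if every random vector $S$ in $[0,1]^n$ satisfies
$$\sum_{i\in N}\mathbb E\,R_i(\mathbb ES_i,S_{-i})\ \ge\ 1.\tag{1}$$

Diagonal concavity is the weak form of Rosen's condition. Since exposures sum to one, (1) says that the publishers' gains from unilaterally switching to their mean distances have a nonnegative sum. Letting only one coordinate vary shows that each of the last two properties implies concavity.

For a $C^2$ rule, write $J(s)$ for the matrix with entries $J_{ij}=\partial_i\partial_jR_i(s)$. The rule is concave when all diagonal entries are nonpositive, potential when $J$ is always symmetric, and diagonally concave when $w^\top Jw\le0$ always.

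A *proportional ranking function* (PRF) is a rule $R_i(s)=g(s_i)/\sum_jg(s_j)$, where the activation $g$ is positive, strictly decreasing and twice differentiable.

## 4 Main results

Our first theorem identifies the rules that guarantee an equilibrium.

**Theorem 1.** *For every rule $R$, the following are equivalent:*

I. *$R$ is concave or potential.*

II. *Every publishers' game induced by $R$ has an NE.*

*If $R$ is real-analytic on $(0,1)^n$, then for each fixed $k\ge2$ they are also equivalent to:*

III. *Every Euclidean game of dimension $k$ induced by $R$ has an NE.*

The proof is in Appendix B.2. A failure of concavity lets us give one publisher a choice between two separated documents. A failure of the potential condition lets us mix queries so that a rival's reaction makes either choice worse than the other.

In a publishers' game, the two failures can be placed in different queries. In a Euclidean game, other queries may add enough concavity to destroy the first effect. We therefore obtain both effects from two nearby queries, on opposite sides of a hyperplane through the rival's document.

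**Corollary 1.** *A PRF has an NE in every $n$-publisher publishers' game if and only if*
$$g''(s)\big(g(s)+(n-1)g(0)\big)\le2g'(s)^2\qquad\text{for all }s\in[0,1].\tag{2}$$
*This holds for all $n$ if and only if $g$ is concave.*

*Softmax ranking, with weights $\exp(-\beta\|x_i-x^*\|^2/k)$ and $\beta>0$, has an NE in every Euclidean game of dimension $k\ge2$ if and only if $\beta\le\beta_n$. Here $\beta_n$ is the unique positive solution of*
$$(n-1)(2\beta-1)e^{\beta}=2\beta+1.$$

The thresholds decrease from $\beta_2\approx1.04$ to $1/2$. Above the threshold there are Euclidean games in which no dynamics converges, because there is no equilibrium to approach.

The analyticity assumption has a geometric reason. The triangle inequality can keep the two failures from occurring in the same corpus.

**Proposition 1.** *For $n=3$, there is a $C^\infty$ rule that is neither concave nor potential, and for which every Euclidean game has an NE.*

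**Convergence of no-regret dynamics** Convergence requires more than existence, and inequality (1) is the exact condition.

**Theorem 2.** *For every rule $R$, the following are equivalent:*

I. *$R$ is collectively concave.*

II. *Every no-regret dynamics converges in every publishers' game induced by $R$.*

III. *Every induced publishers' game with strictly bi-convex $d$ has a unique NE $x^{eq}$, and every no-regret dynamics in it satisfies $\frac1T\sum_{t\le T}\|x^{(t)}-x^{eq}\|\to0$.*

Condition III concerns the documents actually published: they are near equilibrium in all but a vanishing fraction of the rounds. In the proof (Appendix B.4), a violation of (1) by a concave rule gives a pattern of edits with negative total regret. Rotating the publishers' roles across topics then makes every individual regret negative.

**Equilibrium strategy learning** When some no-regret dynamics fail, a well-chosen algorithm might still succeed. We determine when this is possible.

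Fix $n$ and $R$. Call $R$ *efficiently computable* if, for rational $s$, $R(s)$ can be approximated within $\delta$ in time polynomial in $1/\delta$ and the length of $s$. An instance is a publishers' game with finitely many information needs and a $C^2$ semi-metric given by a piecewise rational formula. The dimension $k$, the accuracy $1/\varepsilon$, and a bound $L$ on the first and second derivatives of the utilities are given in unary.

**Theorem 3.** *Let $R$ be an efficiently computable rule of class $C^3$ on $[0,1]^n$.*

I. *If $R$ is diagonally concave, or both concave and potential, an $\varepsilon$-NE can be found with $\mathrm{poly}(k,L,1/\varepsilon)$ projected gradient steps.*

II. *If $R$ is concave but neither diagonally concave nor potential, finding an $\varepsilon$-NE is PPAD-hard.*

III. *If $R$ is not concave, finding an $\varepsilon$-NE is NP-hard, even when an $(\varepsilon/2)$-NE is promised to exist.*

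The proof is in Appendix B.5. For a concave rule, any failure of diagonal concavity can be amplified until all publishers want to copy one another. Their common choice must then solve an arbitrary affine variational inequality.

## 5 Comparison of ranking functions

### 5.1 Comparison between the classes

If a rule induces socially concave games, then $R_i$ is convex in $s_{-i}$. This follows from Lemma 1 of Madmon et al. (2025), with $k=1$, $d(a,b)=|a-b|$ and $x^*=0$. Jensen's inequality then gives (1).

For $C^2$ rules, (1) in turn implies diagonal concavity. Take $S=s\pm\delta w$ with equal probabilities, and expand to second order using $\sum_iR_i=1$. This gives $2w^\top Jw\le\sum_iJ_{ii}w_i^2\le0$.

These implications are strict. For $n=3$, let $\varphi(s)=3s+s^2/2$ and $c\in[-3,0]$, and define
$$R_i=\frac13+\frac1{50}\Big[\varphi(s_j)+\varphi(s_l)-2\varphi(s_i)+c\,(s_is_j+s_is_l-2s_js_l)\Big],\qquad\{i,j,l\}=N.$$
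Let $O$ be the matrix with zero diagonal and all other entries one. The rule is always concave, and:

- $R_i$ is convex in $s_{-i}$ exactly when $c\ge-1/2$.
- The left side of (1) is $1+\frac1{50}\mathrm{tr}\big((I-cO)\mathrm{Cov}(S)\big)$, so (1) holds exactly when $c\ge-1$.
- $J=\frac1{50}(cO-2I)$, so the rule is diagonally concave exactly when $c\ge-2$.

In particular, social concavity is not necessary for convergence.

Potential rules need not be concave. For a continuous nondecreasing $f:[0,1]\to[0,1]$, the rule $R_i=\frac1n\big(1-f(s_i)+\frac1n\sum_jf(s_j)\big)$ is potential, and is concave only if $f$ is convex.

Case II of Theorem 3 already occurs among PRFs. For $n=3$, the activation $g(s)=(3-2s)/(3+s)$ satisfies (2) with equality, while $J(0)=-O/27$ has a positive eigenvalue. Equilibria always exist under this PRF, but approximating them is PPAD-hard.

### 5.2 Users' welfare

Write $s_i=d(x_i,x^*)$. The users' welfare is $\mathcal V(x)=\mathbb E\sum_i(1-s_i)R_i(s)$. Showing the best available document would give $\mathcal V^*(x)=\mathbb E\max_i(1-s_i)$.

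**Proposition 2.** *Suppose every no-regret dynamics converges in every publishers' game induced by a rule $R$. Then some such game has a unique NE, at which $\mathcal V^*=1$ and $\mathcal V<2/\sqrt n$.*

*Conversely, for $\delta>0$, the PRF with $g(s)=1+\delta-s$ guarantees convergence and satisfies $\mathcal V\ge\frac{2}{\sqrt n+1}\mathcal V^*-\delta$ at every profile.*

The proof is in Appendix B.6. Leaving the proportional family therefore cannot improve even the leading constant of the worst-case guarantee.

## 6 Discussion

For rules, over all publishers' games, concavity and exact potentials account for every guarantee of equilibrium existence. The same is true for analytic rules in Euclidean games of dimension at least two. A designer can test a smooth rule through the diagonal and the symmetry of a single $n\times n$ matrix function.

Requiring all no-regret dynamics to converge removes the non-concave potential rules, and with many publishers it forces low worst-case relevance. Avoiding this loss requires a weaker guarantee, further assumptions on the ecosystem, or a mechanism outside Definition 1. Appendix A describes the limits of our results.

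## A Limitations

We do not cover discontinuous ranking, publisher-specific weights, or ranking that uses history or distances between documents.

Our necessity results range over all semi-metrics, or over all convex costs in the Euclidean part of Theorem 1. If both relevance and cost are fixed to the squared Euclidean distance, more rules may be stable. We do not claim Euclidean versions of the necessity directions of Theorems 2 and 3.

Theorem 2 concerns all no-regret sequences, so particular algorithms may converge under weaker conditions. It does not assert last-iterate convergence.

## B Proofs

### B.1 Games generated by a rule

Let $Y=[-1,1]^m$. An *affine game* on $Y^n$ has utilities
$$v_i(y)=\sum_{q\in Q}w_qR_i\big(a_{q1}(y_1),\dots,a_{qn}(y_n)\big)-\gamma\|y_i\|^2,$$
where $Q$ is finite, $w_q,\gamma>0$, and the maps $a_{qi}:Y\to[0,1]$ are affine.

Let $\mathcal K_m$ be the set of uniform limits of games equivalent to affine games. It is a closed convex cone, invariant under relabeling the players. It contains the games above with $\gamma=0$, and the game $(-\|y_i\|^2)_i$.

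The first lemma approximates any member of $\mathcal K_m$ by a publishers' game. One symmetric semi-metric has to supply both the distances and the costs.

**Lemma 1.** *Let $v\in\mathcal K_m$ and $0<\varepsilon<1/4$. There is an induced publishers' game with a $C^2$, strictly bi-convex semi-metric, finitely supported demand, and documents $x_i=(y_i,z_i)$ with $y_i\in Y$, for which the following hold. There are $W\ge1$ and compact convex sets $B_i=Y\times Z_i$, containing the initial documents $x_0^i=(0,\mathbf 1_i)$, such that:*

*(a) Against any $x_{-i}$, every document outside $B_i$ is worse than $x_0^i$ by more than $1$.*

*(b) On $B=\prod_iB_i$,*
$$\big|Wu_i(x)+p_i(z_i)+h_i(y_{-i})-v_i(y)\big|\le\varepsilon,$$
*for some functions $h_i$ and $p_i$ with $p_i\ge p_i(\mathbf 1_i)=0$.*

*Consequently, every $(4\varepsilon/W)$-NE projects to a $6\varepsilon$-NE of $v$. If a distribution on $Y^n$ is lifted by setting $z_i=\mathbf 1_i$, then $W$ times each player's regret is at most her regret in $v$ plus $2\varepsilon$.*

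*Proof.* It suffices to treat an affine $v$. Put $W=\sum_qw_q$. By adding a query with constant maps if necessary, we may assume $W\ge1$.

Let $C=N\sqcup Q$. The embedding space is $Y\times[0,1]^C$, identified affinely with a unit cube. For $c\in C$, let $\mathbf 1_c$ be the corresponding unit vector, and set $\Delta_c(z)=\|z-\mathbf 1_c\|_1$. This function is affine on $[0,1]^C$.

For small $\eta>0$, put $\sigma(r)=r^3/(r+\eta)^2$ for $r>0$, and $\sigma(r)=0$ otherwise. For $r>0$ we have $\sigma''(r)=6\eta^2r/(r+\eta)^4$, so $\sigma$ is convex and $C^2$. Also $r-2\eta\le\sigma(r)\le\max(r,0)$.

For $x=(y,z)$ and $x'=(y',z')$, define
$$H(x,x')=\sum_{i\in N,\,q\in Q}\sigma\big(a_{qi}(y)-2\Delta_i(z)-2\Delta_q(z')\big),$$
$$d(x,x')=(1-\eta)\big(H(x,x')+H(x',x)\big)+\frac1\lambda\Big(\frac\gamma W\|y-y'\|^2+K\|z-z'\|^2\Big),$$
where $K=2|C|/\eta^2$ and $\lambda=(4m\gamma/W+K|C|)/\eta$. The last term of $d$ is at most $\eta$.

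The $(i,q)$ term of $H(x,x')$ vanishes unless $\Delta_i(z)<1/2$ and $\Delta_q(z')<1/2$. Distinct unit vectors are at $\ell_1$ distance $2$. Hence at most one term of $H(x,x')+H(x',x)$ is nonzero, and none is when $x=x'$. So $d$ is a semi-metric with values in $[0,1]$. It is $C^2$ and strictly bi-convex by construction.

Set $\lambda_i=\lambda$, and give the information need $(0,\mathbf 1_q)$ probability $w_q/W$. Let $Z_i=\{z:\Delta_i(z)\le\eta\}$. Outside $B_i$ the cost exceeds $K\eta^2/|C|=2$, which proves (a).

Inside $B_i$, the cost is exactly $\frac\gamma W\|y_i\|^2+K\|z_i-\mathbf 1_i\|^2$, and the distance to $(0,\mathbf 1_q)$ is within $5\eta$ of $a_{qi}(y_i)$. Uniform continuity of $R$ gives (b) for small $\eta$. If $R$ is Lipschitz, $\eta$ of order $\varepsilon/W$ suffices.

By (a), a $(4\varepsilon/W)$-NE lies in $B$. Applying (b) to deviations that keep $z_i$ fixed proves the first consequence. For the second, (a) restricts attention to deviations in $B_i$, where (b) applies and $p_i\ge0$. ∎

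A *mollification* $\rho$ of $R$ is its convolution with a smooth probability density of small support. It is defined on a slightly smaller open cube.

**Lemma 2.** *(a) Let $\rho$ be a mollification of $R$, or $R$ itself if it is $C^2$. Let $s$ be interior to its domain, and let $J_{ij}=\partial_i\partial_j\rho_i(s)$. For $b_1,\dots,b_n\in\mathbb R^m$, put $\xi_i=\langle b_i,y_i\rangle$. Then $\mathcal K_m$ contains the game*
$$v_i=\tfrac12J_{ii}\xi_i^2+\sum_{j\ne i}J_{ij}\xi_i\xi_j.\tag{3}$$

*(b) If $R_1$ is not independent of $s_1$, then $\mathcal K_m$ contains every linear game $(\langle b_i,y_i\rangle)_i$.*

*Proof.* For small $\tau$, the games $y\mapsto\rho(s\pm\tau\xi)$ lie in $\mathcal K_m$, since Riemann sums for the convolution converge uniformly. Hence so does
$$\frac{\rho(s+\tau\xi)+\rho(s-\tau\xi)-2\rho(s)}{2\tau^2}.\tag{4}$$
As $\tau\to0$, its $i$-th utility tends uniformly to $\frac12\xi^\top\nabla^2\rho_i(s)\xi$. Dropping the terms without $\xi_i$ gives (3).

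For (b), choose $\rho$ and $s$ with $\partial_1\rho_1(s)<0$, and take $\xi=(\langle b_1,y_1\rangle,0,\dots,0)$. The limit of $(\rho(s-\tau\xi)-\rho(s))/\tau$ is equivalent to a positive multiple of $(\langle b_1,y_1\rangle,0,\dots,0)$. Relabel and add. ∎

### B.2 Proof of Theorem 1

**I ⟹ II and III.** If $R$ is concave, then $u_i$ is concave in $x_i$, because a concave nonincreasing function of a convex function is concave. If $R$ has potential $\Phi$, the induced game has potential
$$\mathbb E\,\Phi\big(d(x_1,x^*),\dots,d(x_n,x^*)\big)-\sum_ic_i(x_i).$$
In both cases an NE exists.

**II ⟹ I.** Suppose $R$ is neither concave nor potential. Concavity and the four-cycle identities pass from mollifications to their limit, and extend to the boundary by continuity. By symmetry, some mollification therefore has $J_{11}>0$ at some point, and some mollification has $J'_{12}\ne J'_{21}$ at some point.

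Take $m=1$. Applying (3) to $J'$ with $b=(1,1,0,\dots,0)$ gives a game in which players 1 and 2 have coefficients $(J'_{12},J'_{21})$ on $y_1y_2$. Using $b=(1,-1,0,\dots,0)$ and exchanging the two players gives coefficients $(-J'_{21},-J'_{12})$. The sum has coefficients $(c,-c)$ with $c\ne0$.

Using $J_{11}>0$, we can add any positive multiple of $y_i^2$ to the utility of player $i$. So $\mathcal K_1$ contains a game with
$$v_1=\kappa_1y_1^2+cy_1y_2,\qquad v_2=\kappa_2y_2^2-cy_1y_2,\qquad\kappa_1,\kappa_2>0.$$
Both players' best responses lie in $\{-1,1\}$, where the game is matching pennies. It has no NE, and hence no $6\varepsilon$-NE for small $\varepsilon$. Lemma 1 gives a publishers' game without an NE.

**III ⟹ I.** Suppose $R$ is analytic and neither concave nor potential. Rescale the cube to have diameter one, so that $d$ is the ordinary Euclidean distance.

*Step 1: choosing the distances.* Put $\alpha_i=\partial_1\partial_2R_i$ for $i=1,2$. These analytic functions are distinct, and exchanging $s_1$ with $s_2$ exchanges them. Thus neither vanishes identically. There is an open ball $U\subset(0,1)^n$ on which $\partial_1^2R_1>0$ and $\alpha_1\ne0$. Let $\omega=\alpha_2/\alpha_1$ on $U$.

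If $\omega$ is constant, analyticity gives $\alpha_2=\omega\alpha_1$ everywhere. Exchanging coordinates gives $\omega^2=1$, and so $\omega=-1$. In this case fix any $s\in U$. Otherwise fix $s\in U$ with $\nabla\omega(s)\ne0$.

*Step 2: choosing the documents and queries.* Let $a$ be the unit vector along the cube's main diagonal. Choose an interior point $q_0$ near the origin such that every $q_0+s_ia$ is interior. Put $\bar x_i=q_0+s_ia_i$, where $a_2=a$ and the other $a_i$ are unit vectors near $a$. Write $s(q)=(\|\bar x_i-q\|)_i$.

Publisher 1 will move along $b_1=a_1$, and publisher 2 along a unit vector $b_2$. Let $f_i^q(y_1,y_2)$ be publisher $i$'s exposure on query $q$ at the profile
$$(\bar x_1+y_1b_1,\ \bar x_2+y_2b_2,\ \bar x_3,\dots,\bar x_n).$$
Publisher 1 moves radially from $q_0$, so $\partial_1^2f_1^{q_0}(0)=\partial_1^2R_1(s)>0$. By continuity, $\partial_1^2f_1^q(0)>0$ for all $q$ near $q_0$. For such $q$, the chain rule gives
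$$\big(\partial_1\partial_2f_1^q(0),\ \partial_1\partial_2f_2^q(0)\big)=\frac{\langle b_1,\bar x_1-q\rangle\,\langle b_2,\bar x_2-q\rangle}{s_1(q)\,s_2(q)}\ \alpha_1(s(q))\ \big(1,\ \omega(s(q))\big).\tag{5}$$

We claim that some distribution $P^*$ on queries near $q_0$ makes the expectation of (5) equal to $(c,-c)$ with $c>0$. If $\omega\equiv-1$, use the single query $q_0$ and $b_2=\pm a$ with the appropriate sign.

Otherwise, note that the derivative of $s(q)$ at $q_0$ in direction $a$ is $-(\langle a_i,a\rangle)_i$. Its second coordinate is $-1$. Since $k\ge2$, the other coordinates can be varied independently over intervals, so the possible derivatives span $\mathbb R^n$. Choose the $a_i$ so that this derivative is not orthogonal to $\nabla\omega(s)$. The line $q_0+\mathbb Ra$ then contains points $q',q''$, arbitrarily near $q_0$, at which $\omega(s(q))$ takes distinct values $\omega',\omega''$.

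Choose $b_2\perp a$. The line contains $\bar x_2$, so $\langle b_2,\bar x_2-q\rangle=\mp\delta$ at the four points $q'\pm\delta b_2$ and $q''\pm\delta b_2$. The other scalar factors in (5) keep their signs near $q_0$. As $\delta\to0$, the directions of the four vectors (5) tend to those of $\pm(1,\omega')$ and $\pm(1,\omega'')$. For small $\delta$ they therefore positively span the plane. A nonnegative combination of at most two of them equals $(1,-1)$. Normalizing its weights proves the claim.

*Step 3: a game on two segments.* Let $f_i=\mathbb E_{q\sim P^*}f_i^q$ and $\kappa_1=\partial_1^2f_1(0)>0$. Give publishers 1 and 2 the convex costs
$$\partial_1f_1(0)\,y_1\qquad\text{and}\qquad\partial_2f_2(0)\,y_2+\tfrac K2y_2^2,$$
where $K\ge0$ is chosen so that $\kappa_2=K-\partial_2^2f_2(0)>c$.

Restrict $y_i$ to $[-\tau,\tau]$, put $y_i=\tau\xi_i$, and divide utilities by $\tau^2$. Up to equivalence, the game tends uniformly, as $\tau\to0$, to the game on $[-1,1]^2$ with utilities
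$$\tfrac{\kappa_1}2\xi_1^2+c\,\xi_1\xi_2,\qquad-\tfrac{\kappa_2}2\xi_2^2-c\,\xi_1\xi_2.$$
In an NE, player 1 needs $\xi_1=\pm1$ and $\xi_1\xi_2\ge0$, while player 2 needs $\xi_2=-c\xi_1/\kappa_2$. These conditions are incompatible.

Thus, for some $\tau>0$, there is no NE when the publishers are restricted to the sets $\Sigma_i=\bar x_i+[-\tau,\tau]b_i$ for $i=1,2$, and $\Sigma_i=\{\bar x_i\}$ for $i>2$.

*Step 4: removing the restriction.* Extend the two costs to the cube through $y_i=\langle b_i,x_i-\bar x_i\rangle$, and give the other publishers cost zero. Add $M\pi_i$ to each cost, where $\pi_i\ge0$ is smooth, convex, and vanishes exactly on $\Sigma_i$.

Suppose an NE $x^M$ existed for every $M$. Comparison with a deviation into $\Sigma_i$ shows that $M\pi_i(x_i^M)$ is bounded. So any limit point of $x^M$ as $M\to\infty$ lies in $\prod_i\Sigma_i$. Since $\pi_i\ge0$, the equilibrium inequalities for deviations into $\Sigma_i$ remain true without the penalty, and they pass to the limit. The limit point is an NE of the restricted game, a contradiction. ∎

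### B.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Write $g_i=g(s_i)$ and $G=\sum_jg_j$. Differentiation gives
$$J_{12}=\frac{g_1'g_2'(2g_1-G)}{G^3},\qquad J_{11}=\frac{(G-g_1)\big(g_1''G-2(g_1')^2\big)}{G^3}.$$
Thus $J_{12}-J_{21}=2g_1'g_2'(g_1-g_2)/G^3$ is not identically zero, and the rule is not potential. Where $g_1''>0$, the condition $J_{11}\le0$ is most demanding when all other distances are zero. Hence concavity is equivalent to (2), and Theorem 1 applies. Letting $n\to\infty$ in (2) forces $g''\le0$, which also suffices.

Softmax is the analytic PRF with $g(s)=e^{-\beta s^2}$. With $r=\beta s^2$, condition (2) becomes
$$(n-1)\,e^r\,\frac{2r-1}{2r+1}\le1\qquad\text{for all }r\in[0,\beta].$$
The left side is nonpositive for $r\le1/2$, and then increases strictly to infinity. ∎

*Proof of Proposition 1.* Let
$$R_i=\frac13+\frac1{12}\sum_j(s_j^2-s_i^2)+P_i(s)+Z_i(s).$$
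The first two terms form a rule $R^0$ that is concave and potential. It takes values in $[1/6,1/2]$, and $\partial_i^2R_i^0=-1/3$.

Take $P_i=\frac13\sum_jh(s_{-j})-h(s_{-i})$. Here $h$ is smooth, symmetric and supported in $[0.04,0.06]^2$. It has small $C^1$ norm, and $\partial_1^2h>1$ somewhere. Then $R^0+P$ is potential and not concave.

Let $\psi$ be a nonzero smooth bump of small $C^2$ norm, supported within $0.05$ of $(0.1,0.5,0.9)$ in each coordinate. Set $Z=(\psi,-\psi,0)$ on that box, extend it symmetrically to the permuted boxes, and set $Z=0$ elsewhere. Then $R^0+Z$ is concave. It is not potential, because $\partial_1\partial_2\psi\not\equiv0$.

For small perturbations $R$ is a rule. The supports of $P$ and $Z$ are disjoint, so $R$ is neither concave nor potential.

Consider any Euclidean game. Under $R^0$, publisher $i$ has a dominant document $\hat x_i$, and by strong concavity any $x_i$ loses at least $d(x_i,\hat x_i)^2/6$ relative to it. Take the perturbations so small that $2\max_i\|P_i+Z_i\|_\infty<0.02^2/6$. Under $R$, documents farther than $0.02$ from $\hat x_i$ are then dominated by $\hat x_i$. It suffices to find an NE of the game restricted to these convex neighborhoods.

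If the $\hat x_i$ are pairwise at least $0.25$ apart, no query is within $0.06$ of two documents. So $P$ vanishes, and the restricted game is concave. Otherwise, two documents always lie within $0.29$ of each other, and their distances to any query differ by less than $0.3$. So $Z$ vanishes, and the restricted game has a potential. In both cases it has an NE. ∎

### B.4 Proof of Theorem 2

**I ⟹ II and III.** For a profile $z$ and a distribution $\mu$ on profiles, let
$$\Gamma(z,\mu)=\sum_i\mathbb E_{x\sim\mu}\big[u_i(z_i,x_{-i})-u_i(x)\big].$$
Let $\bar x$ be the mean of $\mu$. For each $x^*$, apply (1) to $S_i=d(x_i,x^*)$. Since $d(\bar x_i,x^*)\le\mathbb ES_i$ and $R_i$ is nonincreasing in $s_i$, we obtain
$$\Gamma(\bar x,\mu)\ \ge\ \sum_i\lambda_i\big(\mathbb E_\mu d(x_i,x_0^i)-d(\bar x_i,x_0^i)\big)\ \ge\ 0.\tag{6}$$

Now let $\mu$ be a CCE, so that $\Gamma(z,\mu)\le0$ for every $z$. Fix a deviation $p=(x_i',\bar x_{-i})$ and $\theta\in(0,1)$. The distribution $\nu=\theta\mu+(1-\theta)\delta_p$ has mean $z=\theta\bar x+(1-\theta)p$, which differs from $p$ only in player $i$'s document. Applying (6) to $\nu$ gives
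$$0\le\Gamma(z,\nu)\le(1-\theta)\,\Gamma(z,\delta_p)=(1-\theta)\big(u_i(z)-u_i(p)\big).$$
Divide by $1-\theta$ and let $\theta\to1$. Then $u_i(\bar x)\ge u_i(p)$, so $\bar x$ is an NE. This proves II.

If $d$ is strictly bi-convex, (6) forces every CCE to be a point mass. A nonempty convex set of point masses is a singleton. Hence the NE is unique, and the empirical distributions of every no-regret dynamics converge weakly to the point mass on it. This proves III.

**II ⟹ I and III ⟹ I.** Suppose (1) fails. It suffices to build a publishers' game with strictly bi-convex $d$ and a CCE whose mean is not an NE.

*Case 1: $R$ is concave.* Let $S$ violate (1). By continuity, we may assume that its mean $\bar s$ is interior. The violation implies that $R_1$ depends on $s_1$, so Lemma 2(b) applies.

Let $\ell_i$ be a supergradient at $\bar s_i$ of the concave function $r\mapsto\mathbb ER_i(r,S_{-i})$. After identifying $[0,1]$ with $[-1,1]$, the game with utilities $R_i(s)-\ell_is_i$ belongs to $\mathcal K_1$. Against the law of $S$, a best fixed action of player $i$ is $\bar s_i$. Her regret is therefore
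$$\delta_i=\mathbb ER_i(\bar s_i,S_{-i})-\mathbb ER_i(S),\qquad\text{and}\qquad\sum_i\delta_i<0.$$

Place $n$ copies of this game on separate coordinates, relabeling the players by the $n$ cyclic shifts. Their sum lies in $\mathcal K_n$. Under the product of the relabeled laws, regrets add across coordinates. Every player thus has regret $\sum_i\delta_i<0$.

Lemma 1 yields a publishers' game and a distribution $\mu$ under which all regrets are strictly negative. For small $\theta>0$, the distribution $(1-\theta)\mu+\theta\delta_p$ is a CCE for every profile $p$. Choose two profiles $p$ that differ only in publisher 1's document. The two resulting means also differ only in that document. Since $u_1$ is strictly concave in $x_1$, at most one of them is an NE.

*Case 2: $R$ is not concave.* By continuity, midpoint concavity fails. So there are $s$ and $r$ with
$$R_1(s_1+r,s_{-1})+R_1(s_1-r,s_{-1})>2R_1(s).$$
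Take the affine game with $m=1$ and two queries $\pm$ of weight $1/2$, where $a_{\pm,1}(y_1)=s_1\pm ry_1$ and $a_{\pm,j}\equiv s_j$ for $j\ne1$. The utility $v_1$ depends only on $y_1$. For small $\gamma$ and $\varepsilon$ we have $v_1(1)>v_1(0)+2\varepsilon$.

Apply the construction of Lemma 1. Consider the map that negates $y$ and exchanges the coordinates $z_+$ and $z_-$. It preserves $d$, the demand distribution, the initial documents and the sets $B_i$. Applied to all documents at once, it preserves all utilities.

Take a CCE of the game restricted to $B$, and average it with its image under this map. By Lemma 1(a), the result is a CCE of the full game. Its mean lies in $B$ and has $y_1=0$. By Lemma 1(b), publisher 1 gains by changing $y_1$ to $1$. ∎

### B.5 Proof of Theorem 3

**Part I.** Let $F=(\nabla_{x_i}u_i)_i$ be the gradient field, and let $L'=\mathrm{poly}(k,L)$ bound its norm and Lipschitz constant. Put $\tau=1/(2L')$ and $x^+=\Pi_X(x+\tau F(x))$, where $\Pi_X$ is the Euclidean projection.

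In the potential case, $F$ is the gradient of the potential. The step $x\mapsto x^+$ raises the potential by at least $\|x^+-x\|^2/(2\tau)$.

Suppose instead that $R$ is diagonally concave. Fix a query, and let $s,s'$ be the distance vectors of profiles $x,x'$. Convexity gives
$$\langle\nabla s_i,x_i-x_i'\rangle\ge s_i-s_i'\ge\langle\nabla s_i',x_i-x_i'\rangle.$$
Since $\partial_iR_i\le0$ and costs are convex,
$$\langle F(x)-F(x'),x-x'\rangle\le\mathbb E\sum_i\big(\partial_iR_i(s)-\partial_iR_i(s')\big)(s_i-s_i')\le0.$$
For such a field, the extragradient step $x\mapsto\Pi_X(x+\tau F(x^+))$ reduces the squared distance to any NE by at least $(1-\tau^2L'^2)\|x^+-x\|^2$ (Korpelevich, 1976).

In either case, one of the first $T$ iterates has $\|x^+-x\|\le\mathrm{poly}(k,L)/\sqrt T$. The projection inequality gives
$$\langle F(x^+),x'-x^+\rangle\le3L'\sqrt{nk}\,\|x^+-x\|\qquad\text{for all }x'\in X.$$
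The game is concave, so $x^+$ is an $\varepsilon$-NE for polynomial $T$.

**Effective realization.** Both reductions build a game $v$ as a nonnegative combination of polynomially many games of three types: games (3), linear games, and $(-\|y_i\|^2)_i$. The coefficients are polynomially bounded. They are computed from derivatives of $R$ at finitely many fixed rational interior points. Finite differences approximate these derivatives to inverse-polynomial accuracy in polynomial time.

Since $R$ is $C^3$, the two queries in (4) approximate a game (3) with error $O(\tau)$, using weights $O(\tau^{-2})$. Linear games are handled in the same way. So, for inverse-polynomial $\varepsilon$, we can compute a rational affine game that is within $\varepsilon/2$ of $v$ up to equivalence, with polynomial size and polynomial $W$.

In Lemma 1, the numbers $1/\eta$, $K$, $\lambda$, $k$ and $L$ are then polynomial. Finding a $6\varepsilon$-NE of $v$ therefore reduces to finding a $(4\varepsilon/W)$-NE of a publishers' game.

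**Part II.** We use the following theorem of Rubinstein (2015). For some constant $\varepsilon_0\in(0,1)$, it is PPAD-hard to find a mixed $\varepsilon_0$-equilibrium of a degree-three polymatrix game with two actions per player and bounded payoffs.

Represent the mixed strategies of its $m$ players by $\zeta\in Y$. Player $l$'s payoff is affine in $\zeta_l$, with slope $(A\zeta+f)_l$, where $A$ and $f$ have bounded entries. It suffices to find $\zeta\in Y$ with
$$\langle A\zeta+f,\ \zeta'-\zeta\rangle\le\varepsilon_0\qquad\text{for all }\zeta'\in Y.\tag{7}$$

*Step 1: an imitation game.* The gradient field of (3) is $F_i(y)=\sum_jJ_{ij}b_ib_j^\top y_j$. Since $R$ is not diagonally concave, there are rational $s,w$, with $s$ interior, such that $w^\top J(s)w>0$.

Use (3) with $b_i=w_ie_l$, where $e_l$ is a unit vector of $\mathbb R^m$, and average over all relabelings. On the $l$-th coordinates of the $n$ players, the resulting field has matrix $c\,\mathbf 1\mathbf 1^\top-aI$ for constants $a,c$. Its entries sum to $w^\top Jw>0$, so $cn>a$. Its diagonal is nonpositive by concavity, so $a\ge c$. Hence $c>0$.

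Sum over $l$, add $-\frac12(cn-a)\|y_i\|^2$ to each utility, and divide by $cn$. The resulting game has field $-(y-Py)$, where $P$ replaces every $y_i$ by the players' average.

*Step 2: an arbitrary aggregate field.* Call $\zeta\mapsto\sum_iF_i(\zeta,\dots,\zeta)$ the *aggregate* of a field $F$. Taking $b_i=w_ib$ in (3) gives the aggregate matrix $(w^\top Jw)\,bb^\top$. The game $(-\|y_i\|^2)_i$ gives $-2nI$. Nonnegative combinations of these, with $b=e_l$ and $b=e_l\pm e_r$, give every symmetric matrix.

Since $R$ is not potential, $J'_{12}\ne J'_{21}$ at some rational interior point. Taking $b_1=e_l$, $b_2=\pm e_r$ and all other $b_i=0$ gives an aggregate matrix with skew-symmetric part
$$\pm\tfrac12(J'_{12}-J'_{21})(e_le_r^\top-e_re_l^\top).$$
First match the skew-symmetric part of $A$, then correct the symmetric part, and finally add a linear game. This produces an affine field $G$ with aggregate $A\zeta+f$, from $O(m^2)$ games with polynomially bounded coefficients.

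*Step 3: decoding.* Let $v$ be the game with field $F(y)=G(y)-M(y-Py)$. Let $C=\mathrm{poly}(m)$ bound the norm and Lipschitz constant of $G$ on $Y^n$, and let $D=2\sqrt{nm}$.

Let $y$ be a $\delta$-NE of $v$, with $\delta\le1$. Consider the deviations $y_i+\sqrt\delta\,(y_i'-y_i)$. Taylor's formula and summation over the players give
$$\langle F(y),y'-y\rangle\le\varepsilon':=n\sqrt\delta\,\big(1+2m(M+C)\big)\qquad\text{for all }y'\in Y^n.$$
For $y'=(\zeta',\dots,\zeta')$, the left side equals $M\|y-Py\|^2+\langle G(y),y'-y\rangle$. Therefore
$$\|y-Py\|^2\le\frac{\varepsilon'+CD}M\qquad\text{and}\qquad\langle G(y),y'-y\rangle\le\varepsilon'.$$
With $\zeta=\frac1n\sum_iy_i$, it follows that
$$\langle A\zeta+f,\zeta'-\zeta\rangle=\langle G(Py),y'-Py\rangle\le\varepsilon'+C(D+1)\sqrt{\frac{\varepsilon'+CD}M}.$$
Choose a polynomial $M$ with $C(D+1)\sqrt{(1+CD)/M}\le\varepsilon_0/2$. Then choose an inverse-polynomial $\delta$ with $\varepsilon'\le\varepsilon_0/2$. This gives (7), and effective realization completes the reduction.

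**Part III.** Fix a rational interior point with $J_{11}>0$. Given a graph on $m$ vertices with edge set $E$, use (3) with $b_1=e_l-e_r$ and all other $b_i=0$ to obtain
$$v_1(y)=\tfrac14\sum_{\{l,r\}\in E}(y_{1l}-y_{1r})^2,\qquad v_j=0\quad(j\ne1).$$
The function $v_1$ is convex, so $y_1$ can be rounded to $\{-1,1\}^m$ one coordinate at a time without lowering it. On that set, $v_1$ is the size of a cut. Any $\frac12$-NE therefore yields a maximum cut, which is NP-hard to find.

Apply effective realization with $\varepsilon=1/12$. The game $v$ has an exact NE, whose lift is a $(2\varepsilon/W)$-NE by Lemma 1. So the promise holds. ∎

### B.6 Proof of Proposition 2

By Theorem 2, $R$ is collectively concave, and hence concave. Let $r=1-n^{-1/2}$. Symmetry, concavity and nonnegativity give
$$\tfrac1n=R_1(r,\dots,r)\ge(1-r)\,R_1(0,r,\dots,r).$$
At distances $(0,r,\dots,r)$, the users' welfare is thus at most $(1-r)+r/\sqrt n=2/\sqrt n-1/n$.

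Take $k=1$, $d(a,b)=(a-b)^2$ and the single information need $0$. Let $x_0^1=0$, $x_0^j=\sqrt r$ for $j>1$, and $\lambda_i=\lambda$. The NE is unique by Theorem 2. In it, publisher 1 plays her dominant document $0$, and every other publisher is within $\lambda^{-1/2}$ of $\sqrt r$. So $\mathcal V^*=1$, and continuity gives $\mathcal V<2/\sqrt n$ for large $\lambda$.

For the linear PRF, put $p_i=1+\delta-s_i$. The exposure $R_i=p_i/\sum_jp_j$ is convex in $s_{-i}$, so (1) holds and all no-regret dynamics converge. The welfare on a query is $\sum_ip_i^2/\sum_ip_i-\delta$.

Let $c=2/(\sqrt n+1)$, and let $p_1$ be the largest weight. Then
$$\sum_ip_i^2-c\,p_1\sum_ip_i\ \ge\ p_1^2\Big(1-c-\frac{(n-1)c^2}4\Big)=0.$$
The welfare on the query is therefore at least $c\max_i(1-s_i)-\delta$. Taking expectations completes the proof. ∎
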